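# Ordered median problems on networks: tight time bounds for one and two facilities under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a network with $n$ nodes and $m$ edges, the single facility ordered median problem is solved in $O(mn^2\log n)$ time by scanning the finite dominating set of Nickel and Puerto. We prove that, under the Strong Exponential Time Hypothesis (SETH), the exponent of this bound cannot be lowered at any edge density, even for convex ordered medians. For any fixed number $p\ge2$ of facilities and arbitrary nonnegative $\lambda$-weights, SETH excludes time $O((mn)^pn^{2-\varepsilon})$, which is tight for $p=2$. For every fixed $p$, a polynomial improvement of the upper bound $O((mn^2)^p\log n)$ would give a polynomial improvement on exhaustive search for minimum weight cliques.

**Keywords:** Location, networks, ordered median, fine-grained complexity.

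## 1 Introduction

Since the work of Hakimi [6], the usual way to solve a location problem on a network has been to find a finite dominating set and search it. Nickel and Puerto [11] showed that one such set, the nodes together with the equilibrium points, serves a whole family of single facility objectives. These are the ordered median functions, which include the median, center, cent-dian and $k$-centrum (see also [12]).

This generality appears to have a cost. The median and the center can be found in $O(mn\log n)$ time [6, 10]. The best known bound for the ordered median is $O(mn^2\log n)$, due to Kalcsics, Nickel, Puerto and Tamir [9]. For convex objectives the same authors obtain $O(n\log^2n)$ on trees, but we know of no improvement from convexity on general networks. In this paper we show that the additional factor $n$ is unavoidable under SETH, with or without convexity.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected network with $n$ nodes, $m$ edges, positive edge lengths and node weights $w_v\ge0$. A solution $X$ consists of $p$ points of the network, which may lie inside edges. The *cost* of a node $v$ is $w_vd(v,X)$, and $d_{(1)}(X)\le\dots\le d_{(n)}(X)$ are the sorted costs. Given $\lambda\in\mathbb R^n_{\ge0}$, the problem $p/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$ asks to minimize

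$$M_\lambda(X)=\sum_{i=1}^n\lambda_id_{(i)}(X).$$

It is called *convex* if $\lambda_1\le\dots\le\lambda_n$. The number $p$ is always fixed.

For rational $\gamma\in[1,2]$, let $\mathcal N_\gamma$ be the class of networks with $m\le3n^\gamma$. Let $\mathcal N_0$ be the class of paths. All our lower bounds concern computing the optimal value on a word RAM, and they hold for integer data bounded by a polynomial in $n$, whose degree is not fixed in advance. SETH [7] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

The table summarizes the results. In the last column $m$ stands for $n^\gamma$ with any rational $\gamma\in[1,2]$, and $\varepsilon>0$ is arbitrary.

| Case | Upper bound | Excluded under SETH |
|---|---|---|
| $p=1$, convex | $O(mn^2\log n)$ [9] | $O(mn^{2-\varepsilon})$ |
| $p=1$, unit node weights, arbitrary $\lambda$ | $O(mn^2\log n)$ [9] | $O(mn^{2-\varepsilon})$ |
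| $p=2$, arbitrary $\lambda$ | $O(m^2n^4\log n)$ | $O(m^2n^{4-\varepsilon})$ |
| $p\ge3$, arbitrary $\lambda$ | $O(m^pn^{2p}\log n)$ | $O(m^pn^{p+2-\varepsilon})$ |

The last three rows also hold on paths, with the powers of $m$ deleted. For $p\ge2$ the $p$-center problem takes time $m^pn^{p/2}$ up to logarithmic factors [3]. Hence, under SETH, the ordered median problem is polynomially harder than the center problem for every fixed $p$.

Earlier work on several facilities gives polynomial dominating sets for special $\lambda$ [8, 11] and shows that none exists in general when $p$ is part of the input [13]. This does not determine the running time for fixed $p$. The fine-grained hardness results we know in location concern medians and centers, in graphs [2] and in Euclidean space [4].

We use the standard division of the variables of a formula into groups [15], and hub nodes resembling the clause nodes of [14]. The closest geometric precedent is [5], where one real translation selects a pair of vectors in a lower bound for the earth mover's distance. Chinese remaindering and pairwise independent bits are also standard. What we add is a way to perform Boolean operations with *ranks*, and a way to do so with nondecreasing $\lambda$.

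Section 2 develops the network construction and treats the convex single facility problem. Section 3 treats arbitrary $\lambda$ and several facilities. Section 4 states what remains open.

## 2 Complexity of $1/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

The main result of this section is the following.

**Theorem 2.1** *Assume SETH. For every rational $\gamma\in[1,2]$ and every $\varepsilon>0$, the problem $1/\mathcal G/\lambda_1\le\dots\le\lambda_n/d(\mathcal V,\mathcal G)/\Sigma_{ord}$ cannot be solved on $\mathcal N_\gamma$ in time $O(n^{\gamma+2-\varepsilon})$.*

We first describe a class of functions that networks can realize. We allow $p$ facilities at once, since Section 3 uses the same construction.

Fix positive integers $A,D_1,\dots,D_p$.

- A *state* consists of indices $u_j,v_j\in\{1,\dots,A\}$ and reals $x_j\in[-D_j,D_j]$, for $j=1,\dots,p$. It is *integral* if all $x_j$ are integers.
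- A *left probe* of facility $j$ is a function $x_j+s(u_j)$ of the state, and a *right probe* is a function $-x_j+s(v_j)$. Here $s$ is a table of rational numbers that belongs to the probe.
- A *one-sided demand* is a function $w(y+b)$, where $y$ is a probe. A *two-sided demand* is a function $w\min\{y+b,y'+b'\}$, where $y$ is a left and $y'$ a right probe of the same facility. The weight $w>0$ and the offsets $b,b'$ are rational.
- A *band* is a list of demands $g_1,\dots,g_\rho$ with integer coefficients $\mu_1,\dots,\mu_\rho$. Its value is $\sum_i\mu_ig_{(i)}$, where $g_{(1)}\le\dots\le g_{(\rho)}$.
- A *model* $F$ is a sequence of bands together with a constant. Its value is the sum of the band values and the constant. It is *monotone* if the concatenation of its coefficient vectors is nondecreasing.

**Lemma 2.2** *Let $F$ be a model with nonnegative coefficients, $R$ demands and $H$ probes. One can construct a $p$-facility instance with*

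$$n=R+H+2pA+4p,\qquad m\le pA^2+(H+4p)A+2R+p,$$

*whose optimal value is $\min F$ plus a known constant. Moreover:*

1. *If $F$ is monotone, then $\lambda$ is nondecreasing.*
2. *Every node weight is $1$ or the weight of a demand.*
3. *If $A=1$ and all demands are one-sided with weights at least $1$, then the network can instead be a path with $R+4p$ nodes, possibly with some edges of length zero.*

**Proof.** Let the integer $B$ bound all $D_j$ and the absolute values of all table entries and offsets. Let the integer $W\ge1$ bound the weights. Every demand then has absolute value at most $3BW$. If there are $J$ bands, put

$$T_i=30iBW,\qquad Z=T_{J+1},\qquad \theta_j^*=2(Z+6B+D_j),\qquad \tau^*=\sum_j\theta_j^*.$$

*The network.* For each facility $j$ build a block as follows.

- Take a complete bipartite graph whose sides $U_j,V_j$ are copies of $\{1,\dots,A\}$. These *core edges* have length $12B$. The point $(u,v,x)$ lies on $[u,v]$ at distance $6B+x$ from $u$.
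- For each left probe of facility $j$ add a *hub*, joined to every $u\in U_j$ by an edge of length $6B+s(u)$. Treat the right probes in the same way, using $V_j$.
- For each demand of facility $j$ in band $i$ add a node with the weight $w$ of that demand. Join it to the hub of each of its probes by an edge of length $b+T_i/w-12B$, where $b$ is the corresponding offset.
- Add two *left anchors*. One is joined to all of $U_j$ by edges of length $Z+D_j$, the other by edges of length $Z-D_j$. Add two *right anchors* joined to $V_j$ in the same way.

All nodes other than demand nodes have weight $1$. For $j<p$, join one node of $U_j$ to one node of $U_{j+1}$ by an edge of length $5\tau^*$. Every edge has length at least $5B$.

Call $X$ *admissible* if it consists of one point $(u_j,v_j,x_j)$ with $|x_j|\le D_j$ in each block. Admissible solutions correspond to states. Whenever every block has a facility on a core edge, each node is served by the facility of its own block.

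Consider an admissible solution. The direct route to the hub of a probe $y$ has length $12B+y\le14B$. Any other route uses at least $5B$ of the core edge and two further edges, so it is longer. Hence a demand $g$ of band $i$ has cost $T_i+g$. Core nodes and hubs have cost at most $19B$, and the anchors of block $j$ have the four costs $Z+6B\pm x_j\pm D_j$. The sorted costs therefore begin with the core nodes and hubs, continue with bands $1,\dots,J$, and end with the anchors.

*The $\lambda$-weights.* Let $\mu^*$ be the largest coefficient of $F$. Let $\mu\in\mathbb Z^n$ consist of $2pA+H$ zeros, then the coefficient vectors of the bands, then $4p$ copies of $\mu^*$. Obtain $\lambda$ by adding

$$P=1+\mu^*\Big(n\tau^*+\Big\lceil\sum_vw_v\Big\rceil\Big)$$

to the last $2p$ entries. Thus $M_\lambda=M_\mu+P\tau$, where $\tau(X)$ is the sum of the $2p$ largest costs.

For admissible $X$, each block has two anchors of cost at least $Z+6B$ and two of cost at most $Z+6B$. So $\tau(X)=\tau^*$, and the anchor costs sum to $4p(Z+6B)$. Hence $M_\lambda(X)$ equals $F$ plus a known constant. It remains to prove that optimal solutions are admissible.

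*Optimal solutions.* For a point $z$, let $\theta_j(z)$ be the sum of its two largest distances to the anchors of block $j$. A path from $U_j$ to $V_j$ that avoids the core edges passes through two hubs and a demand node, so it has length at least $20B$. In particular $d(U_j,V_j)=12B$. For any point $z=(u,v,x)$ of a core edge of block $j$ it follows that

$$\theta_j(z)=2(Z+6B)+2\max\{D_j,|x|\}.\tag{1}$$

Suppose $z$ lies on no such edge, and take shortest paths from $z$ to $U_j$ and to $V_j$. Either one of them contains a core edge of block $j$, or their total length is at least $20B$. So the longer one, say the one to $V_j$, has length at least $10B$. Then $z$ is not on an edge at a right anchor of block $j$, and its distances to these two anchors sum to $2Z+2d(z,V_j)$. Therefore

$$\theta_j(z)\ge2Z+20B\ge\theta_j^*+6B.\tag{2}$$

Let $X$ be optimal. Comparison with an admissible solution gives $P\tau(X)\le P\tau^*+n\mu^*\tau^*$, so $\tau(X)<\tau^*+1$. Every anchor is thus within $2\tau^*$ of a facility, and no facility is that close to anchors of two blocks. Since there are $p$ facilities, a single facility $z_j$ serves all four anchors of block $j$, and

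$$\sum_j\theta_j(z_j)\le\tau(X)<\tau^*+1.$$

By (1) and (2), each $z_j$ lies on a core edge of block $j$.

Move each $z_j$ along its edge by $\delta_j=\max\{0,|x_j|-D_j\}$ to reach an admissible solution. By (1), $\tau$ decreases by at least $2\sum_j\delta_j$. Sorting does not increase $\ell_1$-distances, so $M_\mu$ increases by at most $\mu^*(\sum_vw_v)\max_j\delta_j$. By the choice of $P$, optimality forces all $\delta_j=0$. This proves the main assertion, and Parts 1 and 2 are clear from the construction.

For Part 3, write each demand as $w(\pm x_j+b)$ with $|b|\le2B$. Lay block $j$ on a line with coordinate $x_j$. Put this demand at $\mp(b+T_i/w)$ and the anchors at $\pm(Z+6B\pm D_j)$. Omit the core nodes, the hubs and the corresponding zeros of $\mu$, and join consecutive blocks by edges of length $5\tau^*$. Admissible solutions have the same demand and anchor costs as before, and (1) holds with "$\ge$" on the whole line. The same argument applies. □

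The next lemma collects the size estimates. It uses a parameter $\nu\to\infty$, and all other parameters in it are constants. A rational number is *small* if its numerator and denominator are bounded by $\nu^{O(1)}$.

**Lemma 2.3** *Let $\gamma\in\{0\}\cup[1,2]$, $E\ge1+\max\{1,\gamma\}$ and $0<\varepsilon<1$. Let $k\ge2$ and $r\ge4kE/\varepsilon$ be integers. Suppose the $p$-facility problem can be solved on $\mathcal N_\gamma$ in time $O(n^{E-\varepsilon})$.*

*Let $F$ be a model with small data, nonnegative coefficients, $A=O(\nu^{\gamma r/2})$, $O(\nu)$ probes and $O(\nu^{r+2k})$ demands. If $\gamma=0$, assume the conditions of Lemma 2.2(3). Then, for any constant $c$, $\min F$ can be computed with additive error $\nu^{-c}$ in time $O(\nu^{(E-\varepsilon/2)r})$.*

*If $F$ is monotone, the algorithm is needed only for nondecreasing $\lambda$. If all demands have weight $1$, it is needed only for unit node weights.*

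**Proof.** Prepend a band of $\nu^{r+2}$ copies of the demand $x_1$, with zero coefficients, and apply Lemma 2.2. Then $\nu^{r+2}\le n=O(\nu^{r+2k})$, and all data are small. For $\gamma\ge1$ we have $m\le2n+o(n^\gamma)$, so the network belongs to $\mathcal N_\gamma$ for large $\nu$.

Round all lengths and node weights up to positive multiples of $\nu^{-c'}$, for an integer $c'$. If each facility keeps its relative position on its edge, every cost changes by at most $\nu^{O(1)-c'}$. So does the optimal value. Choose $c'$ large enough and scale the data to integers. Unit node weights need neither rounding nor scaling.

The instance is built in time nearly linear in $n+m$, which is $O(n^{E-\varepsilon})$. Finally, $(r+2k)(E-\varepsilon)\le(E-\varepsilon/2)r$. □

We always choose $r$ so that $\gamma r/2$ is an integer, and we put $h=Er$. Let $q_1<\dots<q_h$ be the first $h$ primes greater than $\nu$. They are $O(\nu)$ by Bertrand's postulate. A *digit* is a variable $a_i\in\{0,\dots,q_i-1\}$. To *assign* $a_i$ to an integer variable $\xi$ means to put $a_i=\xi\bmod q_i$. By the Chinese remainder theorem, the digits assigned to $\xi$ take all combinations of values when $\xi$ runs through as many consecutive integers as the product of their primes.

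Given a $k$-CNF formula with $N$ variables, divide the variables into $h$ groups of size at most $\lceil N/h\rceil$ and put $\nu=2^{\lceil N/h\rceil}$. The binary expansion of $a_i\bmod\nu$ gives the truth values in group $i$. Each clause depends on at most $k$ digits, and the number $S$ of clauses is polylogarithmic in $\nu$. Furthermore,

$$\nu^{(E-\varepsilon/2)r}=O\big(2^{(1-\varepsilon/(2E))N}\big).\tag{3}$$

The saving $\varepsilon/(2E)$ does not depend on $k$. Deciding satisfiability in this time for every $k$ therefore contradicts SETH.

In the following proof, the position of the facility supplies all but $r$ of the digits. The remaining ones are supplied by a position $t$ on the cost axis, so that sorting the costs tests all values of $t$ together.

**Proof of Theorem 2.1.** Suppose such an algorithm exists. We may assume $\varepsilon<1$. Take $p=1$ and $E=\gamma+2$, and encode a $k$-CNF formula as above.

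Assign $\gamma r/2$ digits to each of $u$ and $v$, and let $A$ be the larger of the two products of primes. Assign the $r$ digits with the largest primes to $x$, and let $D$ be the product of those primes. Assign the remaining $r$ digits to a variable $t\in\{0,\dots,D-1\}$. Every truth assignment arises from some integral state $(u,v,x)$ and some $t$.

For a clause $C$, let $\sigma_C(u)=1$ if all literals of $C$ determined by $u$ are false, and $\sigma_C(u)=0$ otherwise. Define $\sigma'_C(v)$ likewise, and put $e_C(u,v)=\sigma_C(u)\sigma'_C(v)$.

Let $\alpha_C$ be the product of the primes of the $x$-digits involved in $C$, and let $\beta_C$ be the corresponding product for $t$. These numbers are coprime. So the residue of $\alpha_Ct-\beta_Cx$ modulo $\alpha_C\beta_C$ determines both $x\bmod\alpha_C$ and $t\bmod\beta_C$. We can therefore list a set $I_C$ of $O(\nu^{r+k})$ integers such that, for integers $x,t$ in their ranges,

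$$C\text{ is false}\iff e_C(u,v)=1\ \text{ and }\ \alpha_Ct-\beta_Cx\in I_C.\tag{4}$$

*Step 1: counting satisfying assignments with ranks.* Put $K=2S+2$, $\eta=1/D$ and $w_C=1+\beta_C/\alpha_C$. A *pulse of height $a$ at $\xi$* is a list of $a$ copies of $\xi$ followed by $K-a$ copies of $\xi+\eta$. Modulo $K$, the number of its entries that are at most $\zeta$ equals $a$ for $\zeta\in[\xi,\xi+\eta)$ and $0$ for all other $\zeta$.

For $e\in\mathbb F_2^S$ and real $x$, let $L(e,x)$ be the concatenation of

- a pulse of height $1$ at $x+t$, for each $t=0,\dots,D-1$;
- a pulse at $w_Cx+c/\alpha_C$, for each clause $C$ and each $c\in I_C$, of height $2$ if $e_C=1$ and height $0$ if $e_C=0$.

The length $\rho$ of this list is a multiple of $K$ and does not depend on $e$. For a list $L$ with entries $g_1,\dots,g_\rho$, put

$$\Psi(L)=\sum_{i\equiv1\ (\mathrm{mod}\ K)}\big(g_{(i+1)}-g_{(i)}\big).$$

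This is the measure of the set of $\zeta$ for which the number of entries at most $\zeta$ is congruent to $1$ modulo $K$.

Let $x$ be an integer. Since $\alpha_C$ divides $D$, all pulses sit at multiples of $\eta$, so any two of their intervals coincide or are disjoint. The heights at one position sum to at most $2S+1<K$. The sum is $1$ exactly when the position is some $x+t$ and carries no pulse of height $2$. Also, $w_Cx+c/\alpha_C=x+t$ if and only if $c=\alpha_Ct-\beta_Cx$. By (4),

$$\Psi\big(L(e(u,v),x)\big)=\eta\cdot\#\{t:(u,v,x,t)\text{ satisfies the formula}\}.\tag{5}$$

*Step 2: a convex term that does not depend on $u$ and $v$.* The coefficients of $-\Psi$ are not monotone. We correct this with

$$\Theta(L)=\sum_i i\,g_{(i)}=\sum_{i\le i'}\max\{g_i,g_{i'}\}.$$

The coefficients of $2\Theta-\Psi$ are $3,3,6,8,\dots,2K,2K+3,2K+3,2K+6,\dots$, and these are nondecreasing.

Let $\ell=\lceil\log_2(S+1)\rceil$ and give the clauses distinct nonzero labels $\pi_C\in\mathbb F_2^\ell$. For $\omega\in\mathbb F_2^\ell$, define $e^\omega\in\mathbb F_2^S$ by $e^\omega_C=\langle\omega,\pi_C\rangle$. Put

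$$G(x)=2\sum_\omega\Theta\big(L(e+e^\omega,x)\big).$$

This does not depend on $e$. Indeed, each entry of the list depends on at most one coordinate of its first argument, so each maximum in $\Theta$ depends on at most two. Distinct nonzero vectors over $\mathbb F_2$ are pairwise linearly independent. Hence any one or two coordinates of $e+e^\omega$ are uniformly distributed as $\omega$ varies, whatever $e$ is.

The function $G$ is convex, being a sum of maxima of affine functions. At each integer of $[-D,D]$ we obtain a supporting line of $G$ by sorting the lists there and keeping that order fixed. Let $G_0$ be the maximum of these $2D+1$ lines. Then $G_0\le G$, with equality at the integers.

Let $\kappa$ be the sum of the slopes of the entries of $L(e,x)$, rounded up. It is a Lipschitz constant for $x\mapsto\Psi(L(e,x))$. Define

$$F(u,v,x)=G(x)-G_0(x)+\kappa\operatorname{dist}(x,\mathbb Z)-\Psi\big(L(e(u,v),x)\big).\tag{6}$$

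Rounding $x$ to a nearest integer does not increase $F$. By (5), $\min F=0$ if the formula is unsatisfiable, and $\min F\le-\eta$ if it is satisfiable. We now show that $F$ is the value of a monotone model.

*Step 3: bands for $G-\Psi$.* Let $M$ be a small integer that exceeds twice the absolute value of every entry of $L(e,x)$, for all $e$ and all $|x|\le D$. For each clause $C$ and $a,a'\in\{0,1\}$, introduce the probes

$$y_{C,a}=\begin{cases}x&\text{if }\sigma_C(u)=a,\\ x-M&\text{otherwise,}\end{cases}\qquad y'_{C,a'}=\begin{cases}2D-x&\text{if }\sigma'_C(v)=a',\\ -2D-M-x&\text{otherwise.}\end{cases}$$

In every state, $\min\{y_{C,a},y'_{C,a'}\}=x$ for the pair $(a,a')=(\sigma_C(u),\sigma'_C(v))$. For the other three pairs the minimum is $x-M$ once and $-2D-M-x$ twice. These three values are at most $x-M$.

For each $\omega$ form a band as follows. Include the entries of the pulses of height $1$ as one-sided demands. Next, for each $C$ and each of the four pairs $(a,a')$, consider the pulses of $C$ that correspond to the bit $aa'+e^\omega_C\in\mathbb F_2$. For each entry $w_Cx+b$ of these pulses, include the demand

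$$w_C\min\{y_{C,a},y'_{C,a'}\}+b.$$

Since $w_C\ge1$, the choice of $M$ ensures that the $\rho$ largest demands of this band form the list $L(e(u,v)+e^\omega,x)$. Give coefficient zero to all lower ranks. On the top $\rho$ ranks use the coefficients of $2\Theta-\Psi$ if $\omega=0$, and those of $2\Theta$ otherwise.

These bands have nondecreasing coefficients, and their values sum to $G(x)-\Psi(L(e(u,v),x))$. The four pairs $(a,a')$ contribute equally many demands. Hence the sum of all demands in each band is an affine function of $x$ that does not depend on $u$ or $v$.

*Step 4: completing the model.* On $[-D,D]$, write the piecewise linear function $\kappa\operatorname{dist}(x,\mathbb Z)-G_0(x)$ as an affine function plus $O(D)$ terms $\kappa_i|x-\xi_i|$.

A term with $\kappa_i<0$ is the two-sided demand $|\kappa_i|\min\{x-\xi_i,-x+\xi_i\}$. Put all these demands into a first band whose coefficients are all $1$. A term with $\kappa_i>0$ is the value of a band with demands $\kappa_i(x-\xi_i)$ and $\kappa_i(-x+\xi_i)$ and coefficients $(0,1)$. Append these bands and those of Step 3.

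Now go through the bands after the first. In each, add a common constant to all coefficients so that the concatenation becomes nondecreasing. The demands of each such band sum to an affine function of $x$ alone, so the value of the resulting model differs from (6) by an affine function of $x$. Remove this difference by adjusting the constant and, if necessary, adding one demand $wx$ or $w(-x)$ to the first band.

We have obtained a monotone model with nonnegative coefficients and value (6). It has $O(S)$ probes and $O(S^3\nu^{r+k})=O(\nu^{r+2k})$ demands. All slopes and intercepts above are polynomially bounded multiples of $1/D$, so its data are small.

Computing $G_0$ requires $2D+1$ rounds of sorting. The model is thus built in time $O(\nu^{2(r+2k)})$, which is within the bound (3) because $E-\varepsilon>2$. Lemma 2.3, applied with error less than $\eta/2$, now decides the formula in time (3). This contradicts SETH. □

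For nonincreasing $\lambda$ some node is optimal [11], so $O(mn\log n)$ time suffices. Under SETH, the two monotone cases are therefore separated by a factor $n^{1-\varepsilon}$.

## 3 Extension to $p/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

We now allow arbitrary $\lambda\ge0$ and any fixed $p$. We begin with the upper bound. It is a direct extension of the single facility algorithm of [9], and we include it for comparison.

**Theorem 3.1** *For fixed $p$, the problem $p/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$ can be solved with $O((mn^2)^p\log n)$ arithmetic operations, and with $O(n^{2p}\log n)$ on a path.*

**Proof.** Compute all distances between nodes, and fix one of the $m^p$ choices of edges for the facilities. Their positions then range over a box in $\mathbb R^p$, and each cost is a minimum of $2p$ affine functions. Take the $O(n^2)$ hyperplanes on which two distinct functions among these agree, together with the facets of the box. The objective is affine on each cell of this arrangement, so it has a minimum at a vertex.

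Each vertex lies on one of the $O(n^{2p-2})$ lines obtained by intersecting $p-1$ of the hyperplanes. (For $p=1$ the line is the edge itself.) Along a line, each cost has $O(1)$ linear pieces and any two costs change order $O(1)$ times. A sweep maintains the sorted order by adjacent transpositions, together with the slope and intercept of the objective. It takes $O(n^2\log n)$ operations per line.

On a path with node coordinates $\xi_v$, use a single box and the affine functions $\pm w_v(x_j-\xi_v)$. □

The main result of this section matches these exponents for $p\le2$.

**Theorem 3.2** *Assume SETH. For every fixed $p\ge1$, rational $\gamma\in\{0\}\cup[1,2]$ and $\varepsilon>0$, the problem $p/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$ cannot be solved on $\mathcal N_\gamma$ in time*

$$O\big(n^{(\gamma+1)p+\min\{p,2\}-\varepsilon}\big).$$

*For $p=1$ this remains true when all node weights are $1$.*

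For $p\ge3$ we reach the exponent of Theorem 3.1 by a reduction from the minimum weight clique problem (see [1] for background). We state it as an implication and make no assumption about the hardness of that problem.

**Theorem 3.3** *Suppose that for some fixed $p\ge1$, rational $\gamma\in\{0\}\cup[1,2]$ and $\varepsilon>0$, the problem $p/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$ can be solved on $\mathcal N_\gamma$ in time $O(n^{(\gamma+2)p-\varepsilon})$. Then there is a $\delta>0$ such that, for infinitely many $h$, the minimum weight of an $h$-clique in a graph with $\nu$ vertices and polynomially bounded integer edge weights can be computed in time $O(\nu^{(1-\delta)h})$.*

The proofs use two operations on bands. A *gap band* is a band of one-sided demands whose value is an integer combination of the gaps $g_{(i+1)}-g_{(i)}$. Its coefficients may be negative. Put

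$$\Delta(\zeta)=|\zeta+1|-2|\zeta|+|\zeta-1|=2\max\{0,1-|\zeta|\}.$$

The first operation tests a congruence over a range of length about $\ell^2$ with only $O(\ell)$ demands.

**Lemma 3.4** *Let $\ell$ and $0\le b<Q$ be integers, with $\ell\ge2$. Let $g,g'$ be one-sided demands with $|g-g'|\le\ell^2-2$ in every state. Then*

$$\sum_{c\in\mathbb Z}\Delta(g-g'-b-Qc)\tag{7}$$

*is the sum of three gap bands, each consisting of $3\ell$ translates of $g$ and $g'$. When $g-g'$ is an integer, (7) equals $2$ if $g-g'\equiv b\pmod Q$ and $0$ otherwise.*

**Proof.** For a list $L$ of $\rho$ one-sided demands,

$$\Gamma(L)=\sum_{i<i'}|g_i-g_{i'}|=\sum_{i=1}^{\rho-1}i(\rho-i)\big(g_{(i+1)}-g_{(i)}\big)$$

is the value of a gap band. For $a\in\{-1,0,1\}$, let $L_a$ consist of

$$g+a-b-Qc_1\quad(0\le c_1<\ell),\qquad g'+Q\ell c_2\quad(-\ell\le c_2<\ell).$$

In $\Gamma(L_1)-2\Gamma(L_0)+\Gamma(L_{-1})$, the pairs within either family cancel. A mixed pair contributes the term of (7) with $c=c_1+\ell c_2$. Every integer $c\in[-\ell^2,\ell^2)$ occurs exactly once, and all other terms of (7) vanish. The last assertion follows from the formula for $\Delta$. □

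The second operation switches a gap band on or off. Suppose all demands of the band have absolute value at most $M$. A *gate* for a condition on integral states is a list of one-sided demands with the following properties in every integral state:

- each of these demands has absolute value greater than $M$;
- the number of negative ones is $c$ if the condition holds and $c+1$ if it fails, for a known constant $c\ge0$.

**Lemma 3.5** *Given a gap band and gates for at most $k$ conditions, there is a gap band with the following value in every integral state: that of the given band if all the conditions hold, and zero otherwise. It consists of the gates and $k+1$ copies of each original demand.*

**Proof.** Put $K=k+1$. Let $c$ be the sum of the constants of the gates, and let $e<K$ be the number of conditions that fail. In the new sorted list $\hat g$, the copies of $g_{(i)}$ occupy the ranks from $c+e+(i-1)K+1$ to $c+e+iK$. Hence, for $1\le i<\rho$,

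$$\hat g_{(c+iK+1)}-\hat g_{(c+iK)}=\begin{cases}g_{(i+1)}-g_{(i)}&\text{if }e=0,\\0&\text{if }1\le e<K.\end{cases}$$

Give this gap the multiplier of the $i$-th gap of the original band, and give all other gaps multiplier zero. □

Every condition on $u_j$ alone has a gate. It is the single demand $x_j+s(u_j)$, where $s(u_j)=\pm(M+D_j+1)$ is negative exactly when the condition fails. Conditions on $v_j$ are symmetric.

Every satisfiable condition on $x_j$ alone has a gate with at most $2D_j$ demands. To see this, let $\varphi(x_j)\in\{0,1\}$ indicate failure, and put $w=2M+2$. For each integer $i\in[-D_j,D_j)$ include

$$w\big(-x_j+i+\tfrac12\big)\ \text{ if }\varphi(i+1)>\varphi(i),\qquad w\big(x_j-i-\tfrac12\big)\ \text{ if }\varphi(i+1)<\varphi(i).$$

When $x_j$ passes from $i$ to $i+1$, the number of negative demands changes by $\varphi(i+1)-\varphi(i)$, as required.

Now fix an integer $f$ with $1\le f\le p$, and put $E=(\gamma+1)p+f$. Choose $k$, $r$, $h=Er$ and the digits as in Section 2. Assign

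- $\gamma r/2$ digits to each $u_j$ and to each $v_j$,
- $2r$ digits to each of $x_1,\dots,x_f$,
- $r$ digits to each of $x_{f+1},\dots,x_p$.

This uses all $h$ digits. A *term* is the indicator of a conjunction of at most $k$ equations $a_i=\text{const}$ on distinct digits. It is *allowed* if it involves digits of at most two of $x_1,\dots,x_f$. There are $O(\nu^k)$ terms.

**Lemma 3.6** *Suppose the $p$-facility problem can be solved on $\mathcal N_\gamma$ in time $O(n^{E-\varepsilon})$, with $0<\varepsilon<1$. Let $\Phi(a_1,\dots,a_h)$ be a linear combination of allowed terms with small integer coefficients. Then $\min\Phi$ can be computed in time $O(\nu^{(E-\varepsilon/2)r})$. For $p=1$, an algorithm for unit node weights suffices.*

**Proof.** Let $D_j$ be the product of the primes assigned to $x_j$. Let $A$ be the largest of the corresponding products for the $u_j$ and $v_j$, so that $A=1$ if $\gamma=0$. Every digit vector arises from an integral state.

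Consider a term. Suppose its equations on $x_1,\dots,x_f$ concern two variables $x_j$ and $x_{j'}$. They prescribe $x_j$ modulo $\alpha$ and $x_{j'}$ modulo $\beta$, for coprime $\alpha,\beta=O(\nu^k)$. Equivalently, they prescribe $g-g'$ modulo $\alpha\beta$, where $g=\beta x_j$ and $g'=\alpha x_{j'}$.

Otherwise they prescribe a single $x_j$ modulo an odd number $\alpha$. (If there are no such equations, take $j=1$ and $\alpha=1$.) Equivalently, they prescribe $g-g'$ modulo $\alpha$, where $g=x_j$ and $g'=-x_j$.

In both cases $|g-g'|=O(\nu^{2r+k})$. Lemma 3.4 expresses twice the indicator of these equations, on integral states, by three gap bands with $O(\nu^{r+k})$ demands.

Each remaining equation of the term concerns a single $u_j$, a single $v_j$, or a single $x_j$ with $j>f$. It therefore has a gate with $O(\nu^r)$ demands. Apply Lemma 3.5 to the three bands, multiply by the coefficient of the term, and sum over all terms. This gives a model $F_0$ with $O(\nu^{r+2k})$ one-sided demands of integer weight, equal to $2\Phi$ on integral states. If one integer bound $M$ is used for all gates, there are $O(\nu)$ probes.

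For fixed indices $u_j,v_j$, the function $F_0$ has a small integer Lipschitz constant $\kappa$ with respect to $\sum_j|x_j-x'_j|$. One may take the largest absolute coefficient times the sum of the weights. With $g=x_j$, $g'=-x_j$, $Q=2$ and $b=1$, expression (7) equals $4\operatorname{dist}(x_j,\mathbb Z)$ for real $x_j$. Hence

$$F=F_0+4\kappa\sum_j\operatorname{dist}(x_j,\mathbb Z)$$

is a model. Rounding the $x_j$ does not increase it, so $\min F=2\min\Phi$.

It remains to make the coefficients nonnegative. Add to all of them a sufficiently large small integer $c$. This adds $c$ times the sum of all demands, which is a constant plus a nonnegative integer combination of probes. We cancel it with the identities

$$-(x_j+s(u_j))=(x_j-s(u_j))+2(-x_j),\qquad -(-x_j+s(v_j))=(-x_j-s(v_j))+2x_j.$$

Each summand on the right is the value of a band with one demand of weight $1$ and a positive coefficient. Only $O(\nu)$ probes and demands are added.

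All demands are one-sided with weights at least $1$, and for $p=1$ all weights equal $1$. The model has small data and is built in time nearly linear in its size. Since $\min F$ is an integer, Lemma 2.3 computes it in the stated time. □

**Proof of Theorem 3.2.** We may assume $\varepsilon<1$. Take $f=\min\{p,2\}$, so that every term is allowed. Encode a $k$-CNF formula as in Section 2, and let $\Phi$ be the number of false clauses. Each clause depends on at most $k$ digits, so $\Phi$ is a combination of terms with integer coefficients at most $S$. The formula is satisfiable if and only if $\min\Phi=0$. By Lemma 3.6 and (3), an algorithm with the stated running time would contradict SETH. □

**Proof of Theorem 3.3.** We may assume $\varepsilon<1$. Take $f=p$ and $k=2$. Then $E=(\gamma+2)p$, and again every term is allowed. Let $a_i\bmod\nu$ name a vertex of the graph. For $i<i'$, let $\Phi_{ii'}(a_i,a_{i'})$ be the weight of the edge between the two named vertices. If they coincide or are not adjacent, let it be a sufficiently large, polynomially bounded penalty.

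The minimum of $\Phi=\sum_{i<i'}\Phi_{ii'}$ gives the minimum weight of an $h$-clique, or shows that there is none. Lemma 3.6 computes it in time $O(\nu^{(1-\delta)h})$ with $\delta=\varepsilon/(2E)$. There are infinitely many choices of $r$, and hence of $h=Er$. □

## 4 Conclusions

Under SETH, scanning the finite dominating set of [11] has the best possible exponent for the single facility ordered median problem, on sparse and on dense networks. Convexity, which gives a nearly linear algorithm on trees, does not lower this exponent. For arbitrary $\lambda$, unit node weights do not lower it either. For two facilities, the direct extension of the scan is optimal in the same sense.

For $p\ge3$ we have not determined the exponent under SETH. A factor $n^{p-2}$ separates Theorems 3.1 and 3.2, and Theorem 3.3 closes this gap only relative to the minimum weight clique problem. We have also not determined the exponent of the convex problem with unit node weights or with several facilities. Finally, our lower bounds concern exact solution and say nothing about approximation to a fixed relative error.

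## References

[1] Abboud A., Bringmann K., Dell H. & Nederlof J. (2018) "More consequences of falsifying SETH and the orthogonal vectors conjecture", *Proc. STOC*.

[2] Abboud A., Grandoni F. & Vassilevska Williams V. (2015) "Subcubic equivalences between graph centrality problems, APSP and diameter", *Proc. SODA*.

[3] Bhattacharya B. & Shi Q. (2014) "Improved algorithms to network p-center location problems", *Computational Geometry*, 47, 307–315.

[4] Blank L., Bringmann K., Chalermsook P., Karthik C. S., Kolbe B., Le H. & van Wordragen G. (2026) "Fine-grained complexity of continuous Euclidean k-center", arXiv:2603.28265.

[5] Bringmann K., Staals F., Węgrzycki K. & van Wordragen G. (2024) "Fine-grained complexity of Earth Mover's Distance under translation", arXiv:2403.04356.

[6] Hakimi S.L. (1964) "Optimum locations of switching centers and the absolute centers and medians of a graph", *Operations Research*, 12, 450–459.

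[7] Impagliazzo R. & Paturi R. (2001) "On the complexity of k-SAT", *Journal of Computer and System Sciences*, 62, 367–375.

[8] Kalcsics J., Nickel S. & Puerto J. (2003) "Multifacility ordered median problems on networks: a further analysis", *Networks*, 41, 1–12.

[9] Kalcsics J., Nickel S., Puerto J. & Tamir A. (2002) "Algorithmic results for ordered median problems", *Operations Research Letters*, 30, 149–158.

[10] Kariv O. & Hakimi S.L. (1979) "An algorithmic approach to network location problems I: The p-centers", *SIAM Journal on Applied Mathematics*, 37, 513–538.

[11] Nickel S. & Puerto J. (1999) "A unified approach to network location problems", *Networks*, 34, 283–290.

[12] Nickel S. & Puerto J. (2005) *Location Theory: A Unified Approach*, Springer.

[13] Puerto J. & Rodríguez-Chía A.M. (2005) "On the exponential cardinality of FDS for the ordered p-median problem", *Operations Research Letters*, 33, 641–651.

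[14] Roditty L. & Vassilevska Williams V. (2013) "Fast approximation algorithms for the diameter and radius of sparse graphs", *Proc. STOC*.

[15] Williams R. (2005) "A new algorithm for optimal 2-constraint satisfaction and its implications", *Theoretical Computer Science*, 348, 357–365.
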